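# How large must barrier gains be? An exact minimum phase condition for exponential boundedness of Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) keeps an output nonnegative, but the internal state may still diverge. Choi, Tomlin, Sastry and Sreenath gave a sufficient condition for boundedness and asked whether it can be relaxed. We give a necessary and sufficient condition for boundedness with a uniform exponential transient, and for global exponential stabilization. The setting is a single-input system in global normal form, with globally Lipschitz internal dynamics and no input bounds. The condition does not involve the barrier gains: it asks that nonnegative rest-to-rest outputs contract the internal state. If the contraction margin is $\theta$ and the relative degree is $r$, gains of order $\theta^{-1/a_r}$ suffice, where $a_1=1/2$ and $a_r=\min\{r/3,2\}$ for $r\ge2$. A sample-and-hold state feedback then achieves the bound. For equal gains, these exponents are optimal in the worst case over Lipschitz systems.

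## I. Introduction

### A. Motivation & Related Work

A CBF safety filter enforces a state constraint through one inequality on the input, the *barrier constraint* [2]–[4]. This inequality also limits how fast the state may approach the boundary, and the filtered system can have unbounded trajectories [5]. A designer therefore needs to know whether some gains are compatible with boundedness, and how large they must be.

The closest work is that of Choi, Tomlin, Sastry and Sreenath [1]. Their main result [1, Theorem 6] derives boundedness and convergence from three hypotheses:

1. A nonnegative Lipschitz feedback makes the CBF zero dynamics globally exponentially stable.
2. The constants of an associated Lyapunov function satisfy a small-gain inequality.
3. The smallest barrier gain is large enough.

They leave open whether their minimum phase conditions can be weakened.

Later work has concentrated on linear systems. The behavior of the minimum-norm filter is related to invariant zeros in [6]–[8], and safe stabilizing linear feedbacks are characterized in [9]. Stabilization of linear systems by sign-constrained inputs is classical [10], [11]. For nonlinear systems, [12] shows that first-order CBF dynamics approach a projected dynamical system as the gain grows. We know of no earlier characterization for general Lipschitz internal dynamics, and of no sharp gain threshold for this problem.

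### B. Contributions

We work under the assumptions of Section II-A: a global normal form, globally Lipschitz internal dynamics, and no input bounds.

1. We introduce the *rest-to-rest minimum phase condition*. It holds if and only if the state can be kept bounded, with a uniform exponential transient, under some barrier constraint (Theorem 1).
2. We determine the worst-case order of the required gain as a function of the margin, for every relative degree (Theorems 2 and 3). The lower bound uses equal gains and nonsmooth Lipschitz systems.
3. We show that the first hypothesis above is not necessary. We also show that the first two together do not ensure that any suitable gains exist (Section V).

Our feedback is sampled and may be discontinuous. Example 1 shows that a Lipschitz feedback need not exist at this level of generality.

The proofs use three classical tools: chattering approximation [13], [14], the Taylor argument behind Glaeser's inequality [15], and the construction of feedback from a value function [16], [17].

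### C. Organization & Notations

Section II fixes the setting. Section III states the main results, and Section IV treats additional inputs. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm, $a_+=\max\{a,0\}$, and $e_1=(1,0,\dots,0)\in\mathbb R^r$.

## II. Background

### A. Normal Form and Barrier Constraint

Let the CBF $y=h(x)$ have relative degree $r<n$. We assume that, after input-output linearization, the system is given on all of $\mathbb R^n$ by

$$\dot\xi_i=\xi_{i+1}\ \ (i<r),\qquad \dot\xi_r=\nu,\qquad \dot\eta=p(\eta,\xi). \tag{1}$$

Here $x=(\xi,\eta)$, $y=\xi_1$, and $p$ is globally Lipschitz. A *trajectory* is a solution of (1) with locally integrable $\nu$. It is determined by $y(\cdot)$ and $\eta(0)$, and it is *safe* if $y\ge0$ throughout.

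Given gains $\gamma_1,\dots,\gamma_r>0$, put $\varphi_1=y$ and $\varphi_{i+1}=\dot\varphi_i+\gamma_i\varphi_i$ for $i<r$. The barrier constraint is

$$\mu:=\dot\varphi_r+\gamma_r\varphi_r\ge0 .$$

Since $\mu-\nu$ is linear in $\xi$, we may use $\mu$ as the input. Variation of constants, applied to $\varphi_r,\dots,\varphi_1$ in turn, shows that $\mu\ge0$ keeps
$$S_\varphi=\{x:\varphi_1,\dots,\varphi_r\ge0\}$$
invariant [3], [4]. With $\gamma_{\min}=\min_i\gamma_i$, we have $\mu=\gamma_1\cdots\gamma_r\,\mathcal Ly$, where

$$\mathcal Ly=\prod_{i=1}^r\Big(1+\frac1{\gamma_i}\frac{d}{dt}\Big)y=y+\sum_{j=1}^r\sigma_jy^{(j)},\qquad 0<\sigma_j\le2^r\gamma_{\min}^{-j}. \tag{2}$$

Fix $y_e\ge0$, and put $\xi_e=y_ee_1$, $x_e=(\xi_e,0)$ and $\mu_e=\gamma_1\cdots\gamma_r\,y_e$. The points $(\xi_e,\eta)$ are called *rest states*. They belong to $S_\varphi$ for all gains. Our objective is the *exponential bound*

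$$|x(t)-x_e|\le Me^{-\lambda t}|x(0)-x_e|+\beta,\qquad t\ge0, \tag{3}$$

with $M,\lambda>0$ and $\beta\ge0$ independent of $x(0)$. The case $\beta=0$ is global exponential stabilization.

### B. CBF Zero Dynamics

In the coordinates (1), the CBF zero dynamics of [1] is

$$\dot\eta=p(\eta,ve_1),\qquad v\ge0. \tag{4}$$

The global minimum phase condition of [1, Definition 9] asks for a nonnegative Lipschitz feedback $v=k(\eta)$ that gives (4) a globally exponentially stable equilibrium. We place that equilibrium at $\eta=0$ and call this the *positive feedback condition*.

## III. Single-Input Case

### A. Rest-to-Rest Minimum Phase Condition

In (4) the output varies while its derivatives are set to zero. When $p$ depends on these derivatives, (4) need not describe any motion of (1). We instead require the derivatives to vanish only at the ends of a time interval.

**Definition 1** (Rest-to-rest minimum phase condition). The condition holds with *constant* $K\ge1$, *margin* $\theta\in(0,1)$ and *bias* $b\ge0$ if the following are true.

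- The map $p$ is $K$-Lipschitz and $|p(0,\xi_e)|\le b$.
- There is a $K$-Lipschitz function $V$ with $V(0)=0$ and $V(\eta)\ge|\eta|$.
- For every $\eta_0$, there are $T\in[1/K,K]$ and a safe trajectory on $[0,T]$ with $x(0)=(\xi_e,\eta_0)$, $\xi(T)=\xi_e$, and

$$|x(t)-x_e|\le K\big(V(\eta_0)+b\big),\qquad V(\eta(T))\le(1-\theta)V(\eta_0)+b. \tag{5}$$

The definition contains no gains and no bound on $\nu$. The trajectory need not depend continuously on $\eta_0$.

**Theorem 1** (Necessary and sufficient condition). For system (1), the following are equivalent.

- **(a)** The rest-to-rest minimum phase condition holds for some $K,\theta,b$.
- **(b)** A bound (3) is achieved from every rest state by a safe trajectory.
- **(c)** For some gains, a bound (3) is achieved from every point of $S_\varphi$ by a trajectory with $\mu\ge0$.
- **(d)** For all gains with $\gamma_{\min}$ sufficiently large, a bound (3) is achieved from every point of $\mathbb R^n$ by a nonnegative sample-and-hold state feedback for $\mu$.

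The statements remain equivalent if $b=0$ and $\beta=0$ are imposed throughout.

*Proof.* See Appendix C. ∎

Whenever the Lyapunov estimate in the proof of [1, Theorem 6] holds at given gains, it yields (c). The hypothesis of [1, Theorem 5] yields (b) with $y\equiv y_e$. Definition 1 therefore covers both cases. In the following situation it needs only the first hypothesis of [1, Theorem 6].

**Proposition 1.** Suppose $p$ depends on $\xi$ only through $y$. Then the positive feedback condition implies Definition 1 with $y_e=k(0)$ and $b=0$.

*Proof.* Let $\bar\eta$ solve (4) from $\eta_0$ with $v=k(\bar\eta)$. Choose $T$, independent of $\eta_0$, with $|\bar\eta(T)|\le|\eta_0|/4$. Both $|v-y_e|$ and $|\dot v|$ are $O(|\eta_0|)$.

Replace $v$ by $y_e$ outside $[\delta,T-\delta]$, and convolve with a smooth probability density supported in $[-\delta/2,\delta/2]$. The result is a nonnegative rest-to-rest output $y$ with $\|y-v\|_1=O(\delta|\eta_0|)$. For a small fixed $\delta$, Grönwall's inequality gives $|\eta(T)|\le|\eta_0|/2$, and $|x-x_e|=O(|\eta_0|)$. Take $V=|\cdot|$. ∎

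### B. Size of the Barrier Gains

Put $a_1=1/2$, and $a_r=\min\{r/3,2\}$ for $r\ge2$.

**Theorem 2** (Sufficient gain). There is $C_*=C_*(n,K)$ with the following property. Suppose Definition 1 holds and

$$\gamma_{\min}\ge(C_*/\theta)^{1/a_r}. \tag{6}$$

Then, for every sufficiently small $\Delta>0$, there are $\kappa:\mathbb R^n\to[0,\infty)$ and $M$ such that, for every $D\ge0$, each trajectory with

$$|\mu(t)-\kappa(x(k\Delta))|\le D\quad\text{on }[k\Delta,(k+1)\Delta),\quad k=0,1,\dots, \tag{7}$$

satisfies

$$|x(t)-x_e|\le M\big(e^{-\theta t/(4K)}|x(0)-x_e|+b+D\big).$$

*Proof.* See Appendix B. ∎

**Theorem 3** (Optimality of the exponents). For every $r\ge1$ there are $K\ge1$ and $c>0$ such that, for every $\gamma\ge1$, some system (1) with $n\le r+2$ and $x_e=0$ has both of the following properties.

1. Definition 1 holds with constant $K$, margin $c\gamma^{-a_r}$ and bias $0$.
2. For $\gamma_1=\dots=\gamma_r=\gamma$, there is a rest state from which every trajectory with $\mu\ge0$ is unbounded.

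*Proof.* See Appendix D. ∎

The worst-case gain required as $\theta\to0$ is therefore of the following order.

| Relative degree | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Gain | $\theta^{-2}$ | $\theta^{-3/2}$ | $\theta^{-1}$ | $\theta^{-3/4}$ | $\theta^{-3/5}$ | $\theta^{-1/2}$ |

Two effects account for this table. Stabilization may require $y^{(r-1)}$ to switch rapidly, and the barrier constraint slows each downward switch. It may also require $y$ to touch zero along a parabola, and the barrier constraint forces a clearance of order $\gamma^{-2}$. The second effect dominates for $r>6$.

### C. Remark on Arbitrary Reference Commands

Theorem 2 gives a filter that accepts any reference command. Fix $D$, compute the value of $\mu$ that the command would produce, and clip it to
$$\big[(\kappa(x(k\Delta))-D)_+,\ \kappa(x(k\Delta))+D\big].$$
This interval is never empty. Every resulting trajectory from $S_\varphi$ is safe and bounded, with a bound independent of the command.

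## IV. Multi-Input Case

Additional inputs enter the internal dynamics [1, Section IV]. Consider (1) with $\dot\eta=p(\eta,\xi,w)$. Here $w$ is measurable with values in a set $\mathcal W\subset\mathbb R^{m-1}$ containing $0$, and $p$ is globally Lipschitz on $\mathbb R^n\times\mathcal W$. In (3) and (5), replace $|x(t)-x_e|$ by $|x(t)-x_e|+|w(t)|$. Read $p(0,\xi_e)$ as $p(0,\xi_e,0)$.

**Corollary 1.** With these conventions, statements (a)–(c) of Theorem 1 are equivalent. Under (a), statement (c) holds for all gains satisfying (6).

*Proof.* The mean of an integrable vector function lies in the convex hull of its range. Hence Lemma 1 below applies to the pair $(\xi_r,w)$ and gives step functions $(\bar u,\bar w)$. Use $w=\bar w$ in Lemma 2 and $w=0$ in Lemma 3. The estimates are unchanged and give the open-loop bound (9), with $|w|$ added on the left. In the proof of (b)⇒(a), leave $w$ unchanged. ∎

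## V. Examples

Both examples have $r=2$ and a scalar internal state.

**Example 1** (The positive feedback condition is not necessary). Let
$$\dot\eta=|\eta|-|\xi_2|,\qquad y_e=1.$$
The zero dynamics is $\dot\eta=|\eta|$, which no choice of $v$ stabilizes.

Nevertheless, Definition 1 holds with $T=1$, $V=|\cdot|$ and $b=0$. For $\eta_0\le0$, take $y\equiv1$. For $\eta_0>0$, take $y=1+\eta_0Y$, where $Y\ge0$ is smooth, supported in $(0,1)$, and normalized by $\int_0^1e^{-t}|\dot Y|\,dt=1$. Then $\eta(1)=0$. Theorem 2 gives global exponential stabilization under the barrier constraint.

The vector field $(\xi_2,\nu,|\eta|-|\xi_2|)$ never equals $(0,0,-c)$ with $c>0$. Brockett's necessary condition requires its image to contain a neighborhood of zero [18], [19]. Thus no locally Lipschitz state feedback makes $x_e$ asymptotically stable.

**Example 2** (The positive feedback condition is not sufficient). Let
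$$\dot\eta=\sqrt{1+\eta^2}-\xi_1+\xi_2 .$$
The positive Lipschitz feedback $v=\sqrt{1+\eta^2}+\eta$ turns (4) into $\dot\eta=-\eta$. In the notation of [1, Theorem 6], the Lyapunov function $c\eta^2$ has $\alpha_3=\alpha_4=2c$. The small-gain inequality $\alpha_4>(\alpha_3l_\varphi/2)^2$ therefore holds for small $c$. However,
$$\tfrac{d}{dt}(\eta-y)=\sqrt{1+\eta^2}-y\ge\eta-y,$$
so every trajectory with $\eta(0)>y(0)$ diverges.

Hence the third hypothesis of that theorem cannot always be met by raising the gains. The threshold in its proof involves Lipschitz constants that themselves depend on the gains. The threshold (6) has no such dependence.

## VI. Conclusion & Future Work

For globally Lipschitz normal forms, an exponential bound is achievable under a barrier constraint exactly when nonnegative rest-to-rest outputs can contract the internal state. The worst-case gain has order $\theta^{-1/a_r}$. Our results do not cover input bounds, or boundedness without a uniform exponential transient. It also remains open whether uniform smoothness of $p$ improves the exponents.

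## Appendix

### A. Lemmas

Assume Definition 1 and (6), and put $\varepsilon=\gamma_{\min}^{-a_r}\le\theta/C_*$. Constants $C$ depend only on $n$ and $K$. Constants $C_\gamma$ may also depend on the gains and on $\theta$. We enlarge $C_*\ge1$ finitely many times, noting that $\gamma_{\min}\ge C_*^{1/2}$.

Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\dot\chi$ proportional to $t^{r-1}(1-t)^{r-1}$. Its derivatives of orders $1,\dots,r-1$ vanish at $0$ and $1$.

Write $u=\xi_r$, and let $\zeta\in\mathbb R^{n-1}$ collect the other coordinates. Then $\dot\zeta=P(\zeta,u)$, where $P$ is $C$-Lipschitz.

**Lemma 1** (Limiting the number of switches). Let $s\ge\max\{V(\eta_0),b\}$, and let $(\zeta,u)$ be the trajectory of Definition 1. There is a step function $\bar u$ on $[0,T]$, with at most $2n/\varepsilon$ steps and values in $u([0,T])$, such that the following holds. For every integrable $v$, the solution of $\dot{\tilde\zeta}=P(\tilde\zeta,v)$ with $\tilde\zeta(0)=\zeta(0)$ satisfies
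$$|\tilde\zeta-\zeta|\le C(\varepsilon s+\|v-\bar u\|_1)\quad\text{on }[0,T].$$

*Proof.* By (5), $|x-x_e|\le2Ks$ and $|\dot\zeta|\le Cs$. Divide $[0,T]$ into $\lceil1/\varepsilon\rceil$ equal intervals $I_k$ with left ends $t_k$. By Carathéodory's theorem, the mean of $P(\zeta(t_k),u(\cdot))$ over $I_k$ is a convex combination of at most $n$ of its values. Let $\bar u$ take the corresponding values of $u$ on the corresponding fractions of $I_k$.

The integral of $P(\zeta,\bar u)-P(\zeta,u)$ has norm at most $C\varepsilon^2s$ over each $I_k$, and at most $C\varepsilon s$ over any part of $I_k$. Its norm over $[0,t]$ is therefore at most $C\varepsilon s$. Grönwall's inequality finishes the proof. ∎

For a constant $H=H(n,K)$ chosen below, define
$$\mathcal R(s)=\begin{cases}\{x:\ V(\eta)\le s,\ |y-y_e|\le8Ks\},&r=1,\\ \{x:\ V(\eta)\le s,\ \xi=\xi_e+H\varepsilon s\,e_1\},&r\ge2.\end{cases}$$

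**Lemma 2** (One contraction step). Let $s\ge2b/\theta$ and $s^+=(1-\theta/2)s+b$. Every point of $\mathcal R(s)$ can be steered to $\mathcal R(s^+)$ in a time $T\in[1/K,K]$, with $\mu\ge0$ and $|x-x_e|+|\mu-\mu_e|\le C_\gamma s$.

*Proof.* Note that $s/2\le s^+\le s$. Apply Lemma 1 to the internal component $\eta_0$ of the given point. We construct a motion whose internal state stays within $C\varepsilon s$ of the one in Definition 1. Its final value then satisfies
$$V\le(1-\theta)s+b+C\varepsilon s\le s^+,$$
provided $C_*$ is large.

*Case $r=1$.* Take $\mu=\gamma_1\bar u$, which is nonnegative because $u=y\ge0$. The new output solves $\dot{\tilde y}=\gamma_1(\bar u-\tilde y)$. The difference $\tilde y-\bar u$ decays at rate $\gamma_1$ between jumps. Its initial size and all its jump sizes sum to at most $Cs/\varepsilon$. Hence
$$\|\tilde y-\bar u\|_1\le\frac{Cs}{\gamma_1\varepsilon}=C\varepsilon s,$$
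and Lemma 1 controls the internal state. Moreover, $|\tilde y(t)-y_e|\le8Kse^{-\gamma_1t}+2Ks$. At $t=T$ this is at most $4Ks\le8Ks^+$.

*Case $r\ge2$.* Let $\delta=T\varepsilon^2/2$. Let $\tilde u(t)$ be the mean over $[t-\delta,t]$ of the function equal to $\bar u$ on $[0,T-\delta]$ and to $0$ elsewhere. Then
$$\tilde u(0)=\tilde u(T)=0,\quad|\tilde u|\le Cs,\quad|\dot{\tilde u}|\le Cs/\varepsilon^2,\quad\|\tilde u-\bar u\|_1\le C\delta s/\varepsilon\le C\varepsilon s .$$

Let $\tilde y$ be the output that starts from $\xi_e$ and has $\tilde y^{(r-1)}=\tilde u$. By Lemma 1, $\tilde y\ge-C\varepsilon s$, and its final derivative vector is within $C\varepsilon s$ of $\xi_e$. Correct this final error by adding a polynomial of degree at most $2r-1$ whose derivatives of orders $0,\dots,r-1$ vanish at $0$. The polynomial and all its derivatives are bounded by $C\varepsilon s$ on $[0,T]$. We obtain a rest-to-rest output $\hat y$ with
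$$\hat y\ge-C\varepsilon s,\qquad|(\hat y-y_e)^{(j)}|\le Cs\ \ (j<r),\qquad|\hat y^{(r)}|\le Cs/\varepsilon^2 .$$

We claim that, for some $C_1=C_1(n,K)$,
$$\mathcal L\hat y\ge-C_1\varepsilon s. \tag{8}$$
The term $j=r$ of (2) is $O(\varepsilon s)$ because $\gamma_{\min}^{-r}\le\varepsilon^3$. The terms $2\le j<r$ are $O(\varepsilon s)$ because $\gamma_{\min}^{-2}\le\varepsilon$. If $r=2$, so is the term $j=1$, because $\gamma_{\min}^{-1}\le\varepsilon$. If $r\ge3$, extend $\hat y$ by $y_e$ beyond $T$. Its second derivative is bounded by $Cs$, so
$$\hat y(t)+\sigma_1\dot{\hat y}(t)\ge\hat y(t+\sigma_1)-C\sigma_1^2s\ge-C\varepsilon s .$$
This proves (8).

Put $H=4C_1$ and $o(t)=H\varepsilon\,[s+(s^+-s)\chi(t/T)]$. For large $C_*$,
$$\mathcal Lo\ge H\varepsilon s\,(1/2-C/\gamma_{\min})\ge C_1\varepsilon s .$$
Thus the output $\hat y+o$ satisfies the barrier constraint. It has the required initial and final derivative vectors, and it obeys the stated bounds. Its derivative vector is within $C\varepsilon s$ of that of $\tilde y$. Lemma 1 and Grönwall's inequality now control the internal state. ∎

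**Lemma 3** (Initial transient). There is $A\ge2/\theta$, depending only on $n$, $K$, $\theta$ and the gains, with the following property. Let $x_0\in\mathbb R^n$, $d=|x_0-x_e|$ and $s_0=A(d+b)$. Then $x_0$ can be steered to $\mathcal R(s_0)$ in time at most $2$, with $\mu\ge0$ and $|x-x_e|+|\mu-\mu_e|\le C_\gamma s_0$.

*Proof.* If $r=1$ and $A\ge K$, then $x_0\in\mathcal R(s_0)$ already.

Let $r\ge2$. On some interval $[0,t_1]$ depending only on $r$, the derivatives of $\chi$ of orders $0,\dots,r$ are nonnegative. On $[t_1,1]$ we have $\chi\ge\chi(t_1)>0$. By (2), $\mathcal L\chi\ge0$ on $[0,1]$ when $C_*$ is large.

Let $y_f$ solve $\mathcal Ly_f=0$ with initial derivative vector $\xi(0)-\xi_e$. Take
$$y(t)=\begin{cases}y_e+y_f(t)+H\varepsilon s_0\chi(t),&0\le t\le1,\\ y_e+(1-\chi(t-1))\,y_f(t)+H\varepsilon s_0,&1\le t\le2.\end{cases}$$
The two pieces agree to order $r-1$ at $t=1$, and $\xi(2)=\xi_e+H\varepsilon s_0e_1$. We have $\mathcal Ly\ge0$ on $[0,1]$, and $\mathcal Ly\ge H\varepsilon s_0-C_\gamma d$ on $[1,2]$. Grönwall's inequality gives
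$$V(\eta(2))\le C_\gamma d+Cb+C\varepsilon s_0 .$$
These constants do not depend on $A$. First choose $C_*$ so that $C\varepsilon\le1/2$, and then choose $A$ large. ∎

### B. Proof of Theorem 2

Put $z=x-x_e$, $v=\mu-\mu_e$ and $\lambda=\theta/(4K)$. The system becomes $\dot z=f(z)+Bv$, where $f$ is globally Lipschitz, $|f(0)|\le b$ and $B$ is constant. The barrier constraint is $v\ge-\mu_e$.

*Open-loop bound.* Apply Lemma 3, and then Lemma 2 repeatedly. The successive levels satisfy
$$2b/\theta\le s_k\le(1-\theta/2)^ks_0+2b/\theta,$$
and each step lasts between $1/K$ and $K$. Hence, for some $M_0\ge1$, every $z_0$ admits a control $v\ge-\mu_e$ with
$$|z(t)|+|v(t)|\le M_0\big(e^{-2\lambda t}|z_0|+b\big). \tag{9}$$

*Sampling.* Choose $T_*$ with $M_0e^{-\lambda T_*}\le1/4$. For $\Delta\le1$, put $N=\lceil T_*/\Delta\rceil$ and $q=e^{\lambda\Delta}$. Replace $v$ by its mean $v_k\ge-\mu_e$ on each sampling interval. This changes $\int_0^tv$ by at most $2\Delta M_0(|z_0|+b)$. By Grönwall's inequality, it changes the state on $[0,T_*+1]$ by $O(\Delta)(|z_0|+b)$.

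Fix a sufficiently small $\Delta$. The new samples $z_k=z(k\Delta)$ then satisfy, for some $L\ge1$ independent of $z_0$,
$$q^N|z_N|\le\tfrac12|z_0|+Lb,\qquad\sum_{k<N}q^k(|z_k|+|v_k|)\le L(|z_0|+b). \tag{10}$$

*Feedback.* Define
$$W(z_0)=\min\Big\{\sum_{k<j}q^k(|z_k|+|v_k|)+4Lq^j|z_j|\Big\},$$
where the minimum is over $0\le j\le N$ and held inputs $v_0,\dots,v_{j-1}\ge-\mu_e$. It is attained by continuity and coercivity. The costs are Lipschitz in $z_0$ uniformly in the inputs, so $W$ is globally Lipschitz. Also $|z|\le W(z)\le4L|z|$.

Select a minimizer for each $z_0$, and define $\kappa(x_e+z_0)$ as follows.

- If $j\ge1$, set $\kappa=\mu_e+v_0$. Then $|v_0|\le4L|z_0|$. Dropping the first step of the minimizer gives $W(z_1)\le W(z_0)/q$.
- If $j=0$, set $\kappa=\mu_e$. By (10), $4L|z_0|=W(z_0)\le3L|z_0|+5L^2b$. Thus $|z_0|\le5Lb$ and $W(z_1)=O(b)$.

A deviation as in (7) moves the next sample by $O(D)$. Therefore $W(z_{k+1})\le W(z_k)/q+O(b+D)$, and iteration gives
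$$|z_k|\le4Lq^{-k}|z_0|+O(b+D).$$
Between samples, $|z(t)|=O(|z_k|+b+D)$. This proves the theorem. ∎

### C. Proof of Theorem 1

Theorem 2 with $D=0$ gives (a)⇒(d), and (d)⇒(c) is immediate. Rest states lie in the invariant set $S_\varphi$, so (c)⇒(b).

Assume (b), and take the given trajectory from $(\xi_e,\eta_0)$. For $T\ge1$, replace its output on $[T-1,T]$ by
$$y_e+(1-\chi(t-T+1))(y-y_e).$$
This is a convex combination of $y$ and $y_e$, so it is nonnegative, and it ends at rest. By Leibniz's rule and Grönwall's inequality, the new trajectory satisfies on $[T-1,T]$
$$|x-x_e|\le C'\big(Me^{-\lambda(T-1)}|\eta_0|+\beta+|p(0,\xi_e)|\big),$$
where $C'\ge1$ is independent of $T$ and $\eta_0$.

Choose $T$ with $C'Me^{-\lambda(T-1)}\le1/2$. Definition 1 then holds with $V=|\cdot|$, $\theta=1/2$, $b=C'(\beta+|p(0,\xi_e)|)$ and a large $K$. If $\beta=0$, the trajectory from $x_e$ is constant. Hence $p(0,\xi_e)=0$ and $b=0$. ∎

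### D. Proof of Theorem 3

Below, $c_0\in(0,1/2]$ is a small constant depending only on $r$. Both constructions are positively homogeneous, and their Lipschitz constants are bounded independently of $\gamma$.

#### 1) Rapid switching: $r\le6$

Put $\ell=c_0\gamma^{-a_r}$ and $\lambda=\ell/200$.

- If $r\ge2$, let $\eta=\rho\in\mathbb R$, and write $u=\xi_r$, $z=\xi_{r-1}$, $Z=\sum_{j<r}|\xi_j|$.
- If $r=1$, let $\eta=(\rho,z)\in\mathbb R^2$, write $u=y-\rho_+$ and $Z=|z|$, and let $\dot z=-z+u$.

In both cases, set
$$\dot\rho=-\lambda\rho+F,\qquad F=Z+\big||u|-\rho_+\big| .$$
Almost everywhere, $|\dot z-u|\le Z$ and $|\dot Z|\le Z+|u|$.

*Definition 1 holds with $T=1$ and $\theta=\lambda/2$.* Let $\omega$ be smooth and periodic with mean zero, with $|\omega|\le1$, and with $|\omega|=1$ outside a small fraction of its period. Let $\psi$ be a smooth cutoff with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ outside a small subset of $(0,1)$. Let $N$ be large.

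Suppose $r\ge2$, and take $V=|\rho|$. If $\rho_0\le0$, use $y\equiv0$. Otherwise, choose a periodic $\Omega\ge0$ with $\Omega^{(r-1)}=\omega$, and put
$$\bar\rho=\rho_0e^{-\lambda t},\qquad y=\bar\rho\,\psi\,N^{1-r}\Omega(Nt).$$
As $N\to\infty$, both $Z$ and $u-\bar\rho\psi\omega(Nt)$ tend to zero uniformly. So the integral of $F$ along $(\bar\rho,\xi)$ can be made arbitrarily small. By Grönwall's inequality, $\rho$ is then arbitrarily close to $\bar\rho$. Since $e^{-\lambda}<1-\lambda/2$, (5) follows with $K$ independent of $\gamma$.

Suppose $r=1$, and take $V=|\rho|+4|z|$. Put $v=\psi\,(1+\omega(Nt))-1\in[-1,1]$ and $y=\rho_+(1+v)\ge0$. Then
$$\dot z=-z+\rho_+v,\qquad\dot\rho=-\lambda\rho+|z|+\rho_+(1-|v|).$$
On $[0,1]$, both $|\eta|$ and $|\dot\eta|$ are bounded by an absolute multiple of $V(\eta_0)$. We can make $\int_0^1(1-|v|)$ and $\sup_t|\int_0^tv|$ arbitrarily small. Integration by parts then shows that $z$ is arbitrarily close to $e^{-t}z_0$. Up to an arbitrarily small relative error,
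$$V(\eta(1))\le e^{-\lambda}|\rho_0|+(1+4/e)|z_0|\le e^{-\lambda}V(\eta_0).$$
This gives (5).

*Divergence.* Start at a rest state with $\rho>0$, and let $\mu\ge0$. Then $\rho$ stays positive. We claim that $\int_IF/\rho\ge2\lambda\ell$ on every interval $I$ of length $\ell$. It follows that $\log\rho$ gains at least $\lambda\ell$ on each such interval, so $\rho\to\infty$.

Suppose the claim fails on $I$, and rescale so that $\rho=1$ at its left end. Then $|\log\rho|\le\ell^2/100$ on $I$, and hence
$$\int_I\big(Z+\big||u|-1\big|\big)\le\ell^2/50. \tag{11}$$
The bound on $|\dot Z|$ gives $Z\le\ell/50+\ell+\ell^2/50\le2\ell$ on $I$.

Let $J$ be either half of $I$, and suppose $u\le1/2$ throughout $J$. Then $|\dot z+1|\le Z+3\big||u|-1\big|$ there. By (11), $z$ stays within $3\ell^2/50$ of an affine function of slope $-1$. Consequently
$$\int_J|z|\ge\ell^2/16-3\ell^3/100>\ell^2/50,$$
which contradicts (11). So $u>1/2$ somewhere in each half. By symmetry, $u<-1/2$ somewhere in each half.

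There is therefore a subinterval on which $u$ passes from $1/2$ to $-1/2$ while $|u|\le1/2$. By (11), its length is at most $\ell^2/25$.

If $r\ge2$, the barrier constraint gives $\dot u\ge-r\gamma-2^{r+1}\gamma^r\ell$ on this subinterval. Since $a_r=r/3\ge1/2$,
$$25\le r\gamma\ell^2+2^{r+1}\gamma^r\ell^3\le rc_0^2+2^{r+1}c_0^3 .$$
If $r=1$, it gives $\dot u\ge-\gamma y-F\ge-5\gamma$, so $25\le5\gamma\ell^2=5c_0^2$. Both conclusions are false for small $c_0$. This proves the claim.

#### 2) Contact with the boundary: $r\ge7$

Choose a smooth $Y_1\ge0$ that is supported in $[-2,2]$, positive for $0<|t|<2$, and equal to $t^2/2$ on $[-1,1]$. It has a positive lower bound on the compact set $\{1\le|t|\le2,\ \ddot Y_1\ge1/4\}$. Hence, for a large fixed $R\ge1$, the function $Y(t)=R^2Y_1(t/R)$ satisfies
$$Y>5\quad\text{or}\quad\ddot Y<1/4\qquad\text{whenever }R\le|t|\le2R.$$

Let $\eta$ be scalar, and put
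$$Q=(\eta/2-\xi_3)_++(\xi_1-5\eta)_+,\qquad F=(|\xi_4|-K_1Q)_+ .$$
Suppose $\xi$ is the derivative vector of $aY$ at some time, with $0<\eta\le a\le2\eta$. Then $Q>0$ for $R\le|t|\le2R$, and $\xi_4=0$ at all other times. By compactness and homogeneity, we can fix $K_1$ so that $F=0$ at all these points.

Put $T=4R$, $\varepsilon=c_0\gamma^{-2}$ and $\lambda=\varepsilon/(2T)$. Define
$$\mathcal P=\{(\eta,\,a\tau^2/2,\,a\tau,\,a):\ 0\le\tau\le1,\ 0\le\eta\le a\le2\eta\},$$
$$G=\big(\varepsilon\eta-\operatorname{dist}((\eta,\xi_1,\xi_2,\xi_3),\mathcal P)\big)_+ .$$
The internal dynamics is
$$\dot\eta=\lambda|\eta|+F-G.$$

*Definition 1 holds with $V=|\cdot|$ and $\theta=\varepsilon/4$.* If $\eta_0\le0$, the output $y\equiv0$ gives $\eta(T)=e^{-\varepsilon/2}\eta_0$. If $\eta_0>0$, take $y=aY(t-2R)$ with $a=3\eta_0/2$. As long as $\eta\le a\le2\eta$, we have $F=0$ and $|\dot\eta|\le\varepsilon\eta$. For small $c_0$ this persists on $[0,T]$. Moreover, $G=\varepsilon\eta$ on $[2R,2R+1]$. Hence
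$$\log(\eta(T)/\eta_0)\le\lambda T-\varepsilon=-\varepsilon/2 .$$
In both cases (5) holds with $K$ independent of $\gamma$.

*Divergence.* Start from $\xi=0$, $\eta=1$, and let $\mu\ge0$. Extend the trajectory to $t<0$ by $\xi=0$ and $\eta=e^{\lambda t}$, along which $F=G=0$. At all times, $\eta>0$ and $\dot y+\gamma y\ge0$. We claim that
$$G(t)>0\quad\Longrightarrow\quad\int_{t-2}^tF/\eta\ge2\varepsilon. \tag{12}$$

Suppose not. Shift time and rescale so that $t=0$ and $\eta(0)=1$. Then $|\log\eta|\le6\varepsilon$ on $[-2,0]$. Since $G(0)>0$, there is a parabola
$$y_*(t)=a(t+\tau)^2/2,\qquad\tau\in[0,1],\quad a\in[1-\varepsilon,2+2\varepsilon],$$
whose derivatives of orders $0,1,2$ at time $0$ are within $\varepsilon$ of those of $y$.

Consider any interval $[t_1,0]\subset[-2,0]$ on which $Q=0$. There $\int|y^{(3)}|=\int F\le3\varepsilon$. Hence $|y^{(j)}-y_*^{(j)}|\le C_2\varepsilon$ for $j\le2$, with $C_2$ absolute. For small $c_0$, this gives the strict inequalities $\xi_3>\eta/2$ and $\xi_1<5\eta$ on that interval. They also hold at time $0$. By continuation, $Q=0$ on all of $[-2,0]$.

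At the time $-\tau-1/\gamma\in[-2,0]$ we then have, for small $c_0$,
$$\dot y+\gamma y\le-\frac a{2\gamma}+2C_2\gamma\varepsilon=\frac{-a/2+2C_2c_0}{\gamma}<0 .$$
This contradiction proves (12).

Since $G\le\varepsilon\eta$, (12) gives $G(t)/\eta(t)\le\frac12\int_{t-2}^tF/\eta$ for all $t$. Integrating, and using $F=0$ for negative times, we get $\int_0^tG/\eta\le\int_0^tF/\eta$. Therefore $\eta(t)\ge e^{\lambda t}$. ∎
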